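# A Short Proof of the Chen–Kong Criterion for Convergence of the Conditional Error Probability in NN Discrimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider two-class nearest neighbour discrimination from an iid sample in $\mathbb R^d$, with distance ties broken by the smallest index. Let $L_n$ be the error probability given the sample, $\eta(x)=P(\theta=1\mid X=x)$, and $R=2E[\eta(X)(1-\eta(X))]$. Chen and Kong proved that $L_n\to R$ in probability if and only if $\eta\in\{0,\frac12,1\}$ at every atom of $X$. We give a short, self-contained proof, valid for every distribution and every norm on $\mathbb R^d$. One calculation with two independent test points evaluates $\lim E(L_n-R)^2$ and gives necessity and sufficiency together.

## § 1 Introduction and Result

Suppose that $(\theta,X),(\theta_1,X_1),(\theta_2,X_2),\dots$ are independent, with a common arbitrary distribution on $\{0,1\}\times\mathbb R^d$. Write $Q$ for the distribution of $X$, fix a Borel version $\eta:\mathbb R^d\to[0,1]$ of $P(\theta=1\mid X=x)$, and set

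$$p_i(x)=P(\theta=i,\ X=x)\quad(i=0,1),\qquad q(x)=p_0(x)+p_1(x).$$

The atoms of $Q$ are the points $a$ with $q(a)>0$. At an atom, $\eta(a)=p_1(a)/q(a)$.

Fix a norm on $\mathbb R^d$, and let $k_n(x)$ be the smallest $j\in\{1,\dots,n\}$ that minimizes $\|X_j-x\|$. The nearest neighbour (NN) rule gives $x$ the label $\theta_{k_n(x)}$. We consider

$$L_n=P\big(\theta_{k_n(X)}\ne\theta\mid(\theta_1,X_1),\dots,(\theta_n,X_n)\big),\qquad T_n=E(L_n\mid X_1,\dots,X_n),$$

and the constant $R=2E[\eta(X)(1-\eta(X))]$.

Cover and Hart [4] showed that $EL_n\to R$ under continuity assumptions, which the work of Stone [11] and Devroye [5] removed. Wagner [12] obtained almost sure convergence of $L_n$ under conditions on the class densities. Exponential bounds, which we do not pursue, were studied by Fritz [8] and Bai [1]. Chen and Kong [2, Theorem 1] determined exactly when $L_n\to R$ in probability, for the Euclidean and maximum norms. Their theorem is the equivalence in the following statement.

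**Theorem 1.** *For every distribution of $(\theta,X)$ and every norm on $\mathbb R^d$,*

$$\lim_{n\to\infty}E(L_n-R)^2=\sum_{a:\,q(a)>0}\frac{(p_0(a)-p_1(a))^2\,p_0(a)\,p_1(a)}{q(a)^2}.\tag{1}$$

*Consequently, $L_n\xrightarrow{P}R$ if and only if*

$$(p_0(x)-p_1(x))^2\,p_0(x)\,p_1(x)=0\quad\text{for all }x\in\mathbb R^d.\tag{2}$$

Condition (2) says that $\eta(a)\in\{0,\frac12,1\}$ at each atom $a$. We also recover the three corollaries of [2]. The first is immediate, the second is proved at the end, and the third, which concerns $T_n$, appears in § 2.

**Corollary 1.** *If $Q$ has no atoms, then $L_n\xrightarrow{P}R$.*

**Corollary 2.** *For purely atomic $Q$, condition (2) holds if and only if $L_n\to R$ almost surely.*

The proof in [2] takes eight lemmas and splits $L_n$ into an atomic and a nonatomic part. The atomic part is followed along sample paths, through the first visit to each atom. The nonatomic part requires the differentiation theorem for general measures, a uniform estimate for small balls, and a proof that the largest nonatomic mass of a Voronoi cell tends to zero.

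None of these steps is needed below. We square $L_n-R$ by introducing a second test point $Y$. In the limit, $X$ and $Y$ share a nearest neighbour exactly when $X=Y$. The second moment therefore tends to an integral over the diagonal, and this integral is the series (1).

The auxiliary ideas are known. Lemma 1 is a form of Stone's counting and exchange argument [11]; see [3] for general norms. Lemma 2 goes back to [4, 11, 5]; see also [6, Chapter 5]. We prove both lemmas in full, allowing ties and repeated points. Independent test points are a standard device for computing moments, as in [10, 7], and so is the conditional bias–variance decomposition (see, for example, [9]). The series in (1) already occurs in the proof of Lemma 4 of [2], as the variance of the limit of the atomic part. Our contribution is its direct derivation for the whole of $L_n$.

## § 2 Proof of the Theorem

Write $X_n'=X_{k_n(X)}$ and $g=1-2\eta$. A label $t\in\{0,1\}$ assigned at $x$ is wrong with probability

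$$t(1-\eta(x))+(1-t)\eta(x)=2\eta(x)(1-\eta(x))+g(x)(t-\eta(x)).$$

Since $(\theta,X)$ is independent of the sample, it follows that

$$L_n-R=\int g(x)\big(\theta_{k_n(x)}-\eta(x)\big)\,Q(dx).\tag{3}$$

**Lemma 1.** *For every Borel set $B$ and every $n$,*

$$P(X_n'\in B,\ X_n'\ne X)\le3^d\,Q(B).$$

**Proof.** Put $X_0=X$. For distinct $i,j\in\{0,\dots,n\}$, write $i\to j$ if

$$0<\|X_i-X_j\|\le\|X_i-X_l\|\quad\text{for all }l\in\{0,\dots,n\}\setminus\{i\}.$$

We claim that at most $3^d$ indices $j$ satisfy $j\to0$. Let $i,j$ be two of them, and put $u=X_i-X_0$ and $v=X_j-X_0$, named so that $\|u\|\ge\|v\|>0$. Then $\|u-v\|\ge\|u\|$, because $i\to0$. With $w=(\|v\|/\|u\|)\,u$ we get

$$\|w-v\|\ge\|u-v\|-\|u-w\|\ge\|u\|-(\|u\|-\|v\|)=\|v\|.$$

Dividing by $\|v\|$ shows that the unit vectors $u/\|u\|$ and $v/\|v\|$ are at distance at least $1$. The open balls of radius $1/2$ about all the unit vectors so obtained are thus disjoint. They lie in a ball of radius $3/2$, so comparing volumes proves the claim.

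The relation $\to$ does not involve the tie-breaking rule. We may therefore exchange $X_0$ and $X_j$ in the $j$th term below:

$$P(X_n'\in B,\ X_n'\ne X)\le\sum_{j=1}^nP(0\to j,\ X_j\in B)=\sum_{j=1}^nP(j\to0,\ X_0\in B)\le3^dQ(B).\qquad\blacksquare$$

**Lemma 2.** *As $n\to\infty$, $X_n'\to X$ almost surely and $\eta(X_n')\xrightarrow{P}\eta(X)$.*

**Proof.** Almost surely, each ball with rational centre and radius that contains $X$ has positive $Q$-measure, and hence contains some $X_j$, $j\ge1$. As $\|X_n'-X\|$ is nonincreasing, the first assertion follows.

Let $A$ be a Borel set and $\varepsilon>0$. By outer regularity of $Q$, there is an open set $U\supset A$ with $Q(U\setminus A)<\varepsilon$. Lemma 1, applied to $U\setminus A$, gives

$$P(X\in A,\ X_n'\notin A)\le P(X\in U,\ X_n'\notin U)+3^d\varepsilon.$$

The probability on the right tends to $0$, since $U$ is open and $X_n'\to X$. Hence $P(X\in A,\ X_n'\notin A)\to0$. For an integer $m\ge1$, apply this to the sets $A_l=\{x:l\le m\eta(x)<l+1\}$:

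$$P\big(|\eta(X_n')-\eta(X)|\ge1/m\big)\le\sum_{l=0}^mP(X\in A_l,\ X_n'\notin A_l)\longrightarrow0.\qquad\blacksquare$$

**Corollary 3.** *For every distribution of $(\theta,X)$, $T_n\xrightarrow{P}R$.*

**Proof.** Conditioning (3) on $X_1,\dots,X_n$ replaces $\theta_{k_n(x)}$ by $\eta(X_{k_n(x)})$. Since $|g|\le1$, we obtain $E|T_n-R|\le E|\eta(X_n')-\eta(X)|\to0$. $\blacksquare$

**Proof of Theorem 1.** Let $Y$ have distribution $Q$ and be independent of all the other variables, and put $Y_n'=X_{k_n(Y)}$. Squaring (3) and using Fubini's theorem, we have

$$E(L_n-R)^2=E[g(X)g(Y)\,C_n],\tag{4}$$

where

$$C_n=E\big[(\theta_{k_n(X)}-\eta(X))(\theta_{k_n(Y)}-\eta(Y))\ \big|\ X,Y,X_1,\dots,X_n\big].$$

Under this conditioning, the indices $k_n(X)$ and $k_n(Y)$ are fixed, and the $\theta_j$ are independent Bernoulli variables with means $\eta(X_j)$. The mean of a product is the product of the means plus the covariance, so

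$$C_n=\big(\eta(X_n')-\eta(X)\big)\big(\eta(Y_n')-\eta(Y)\big)+\eta(X_n')\big(1-\eta(X_n')\big)\,I\{k_n(X)=k_n(Y)\}.$$

The indicator tends to $I\{X=Y\}$ almost surely. Indeed, if $X=Y$, the two indices always agree. If $X\ne Y$, they eventually differ, because $X_n'\to X$ and $Y_n'\to Y$ by Lemma 2. The second assertion of Lemma 2 now gives

$$C_n\xrightarrow{P}\eta(X)(1-\eta(X))\,I\{X=Y\}.$$

Since $|g|\le1$ and $|C_n|\le1$, we may pass to the limit in (4). Using $P(Y=X\mid X)=q(X)$, we find

$$\lim_{n\to\infty}E(L_n-R)^2=E\big[q(X)g(X)^2\eta(X)(1-\eta(X))\big]=\sum_{a:\,q(a)>0}q(a)^2g(a)^2\eta(a)(1-\eta(a)).$$

At an atom, $qg=p_0-p_1$ and $\eta(1-\eta)=p_0p_1/q^2$. This proves (1).

As $|L_n-R|\le1$, we have $L_n\xrightarrow{P}R$ if and only if the limit (1) is zero. Its terms are nonnegative, so this happens exactly when (2) holds at every atom. At all other points (2) holds trivially. $\blacksquare$

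**Proof of Corollary 2.** Almost sure convergence implies (2) by Theorem 1. Conversely, assume (2). For purely atomic $Q$, formula (3) reads

$$L_n-R=\sum_{a:\,q(a)>0}q(a)g(a)\big(\theta_{k_n(a)}-\eta(a)\big).$$

If $\eta(a)=\frac12$, then $g(a)=0$. If $\eta(a)\in\{0,1\}$, then almost surely $X_{k_n(a)}=a$ and $\theta_{k_n(a)}=\eta(a)$ for all large $n$. Thus each of the countably many terms tends to $0$ almost surely. The term for $a$ is at most $q(a)$ in absolute value, so dominated convergence completes the proof. $\blacksquare$
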